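# EDGEWORTH EXPANSION AND EXACT RATE OF NORMAL APPROXIMATION FOR A KERNEL TEST OF THE RANDOM WALK HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

We study the self-normalized kernel statistic of Gao, King, Lu and Tjøstheim for testing a random walk against a nonlinear autoregression, computed from the null residuals. The errors are i.i.d. with a bounded density and finite moments of all orders, the kernel has compact support, and the bandwidth satisfies $T^{-1/2+\delta}\le h=o(T^{1/2})$ for some $\delta>0$. We prove a one-term Edgeworth expansion of the null distribution and deduce that the error of the normal approximation has exact order $h^{1/2}T^{-1/4}$. The correction involves Brownian local time and depends on the error distribution only through its variance. A recursive Gaussian bootstrap is therefore second-order accurate, even for skewed errors. We also show that, for small bandwidths, the normal limit fails if Nadaraya–Watson residuals with the same bandwidth are used instead.

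## 1. Introduction

Kernel tests check a hypothesis about a conditional mean without a parametric model for the alternative. Gao, King, Lu and Tjøstheim (2009a), referred to below as GKLT, introduced such a test for the autoregression

$$X_t=g(X_{t-1})+u_t,\qquad t=1,\dots,T,\qquad X_0=0, \tag{1.1}$$

and the random walk hypothesis

$$H_0: g(x)=x\quad\text{for all }x. \tag{1.2}$$

Their Theorem 2.2 asserts that a self-normalized kernel $U$-statistic is asymptotically standard normal under $H_0$. It assumes errors with a smooth symmetric density and four moments, and a bandwidth $h=o(T^{-3/10})$ that is not too small.

Regression on an independent random walk was treated by Gao et al. (2009b). Wang and Phillips (2012) proved asymptotic normality with parametric residuals and endogenous near-integrated regressors when $Th^2\to\infty$ and $Th^4\log^2T\to0$. They also identified the limit of the normalizer as a self-intersection local time. Duffy and Kasparis (2021) consider specification testing with weakly nonstationary regressors.

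These are first-order results. For independent or stationary data, Edgeworth expansions of kernel tests were obtained by Fan and Linton (2003) and Gao and Gijbels (2008). For the random walk we know of no rate of convergence, and Wang and Phillips (2012, Section 4) leave open the rigorous approximation of exact critical values in their setting. Two features make the problem difficult: the normalizer remains random in the limit, and each error moves all later regressors.

We assume i.i.d. errors with a bounded density and all moments, a compactly supported kernel, and $T^{-1/2+\delta}\le h=o(T^{1/2})$. Under $H_0$ we obtain the following results.

(i) The statistic based on the null residuals has a one-term Edgeworth expansion, uniformly on the real line. The error density need not be symmetric or continuous, and the bandwidth may be fixed or may diverge.

(ii) Its Kolmogorov distance from the normal law is asymptotic to a positive constant times $h^{1/2}T^{-1/4}$.

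(iii) Critical values simulated from a Gaussian random walk give a size error $o(h^{1/2}T^{-1/4})$.

(iv) The choice of residuals matters. GKLT state their theorem for Nadaraya–Watson residuals, and their proof replaces these by the null residuals. We show that the former version is negative with probability tending to one when $h=o(T^{-1/6})$. Their theorem must therefore be read with null residuals, and it is in this form that we sharpen it.

Related mixed normal limits occur for charged polymers [Chen (2008)] and for the $L^2$ modulus of Brownian local time [Chen et al. (2010)]. Our two correction terms parallel the adaptive and anticipative terms of Yoshida (2013), whose expansion for continuous martingales rests on Malliavin calculus. Our proof works directly with the walk. It borrows the summation argument of Young (1936) and the dyadic conditioning found in mixingale theory and stochastic sewing [McLeish (1975), Lê (2020)]. At high frequencies it adapts the expansion method for $U$-statistics of Bickel, Götze and van Zwet (1986).

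Section 2 gives the expansion, and Section 3 applies it to the bootstrap. Section 4 contains two examples, and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2. Expansion for the nonparametric unit root test

Under $H_0$ the errors $u_t=X_t-X_{t-1}$ are observed. Define

$$L_T(h)=\frac{\sum_{1\le s<t\le T}u_su_tK((X_{t-1}-X_{s-1})/h)}{\{\sum_{1\le s<t\le T}u_s^2u_t^2K^2((X_{t-1}-X_{s-1})/h)\}^{1/2}}, \tag{2.1}$$

with $0/0=0$. This is the leading term in (2.5) of GKLT and the subject of their Lemma A.3.

**Assumption 2.1.** (i) The $u_t$ are i.i.d. with mean zero, variance $\sigma^2$, a bounded density and finite moments of all orders.

(ii) $K$ is a bounded symmetric probability density with compact support, bounded away from zero near the origin.

(iii) The bandwidth is nonrandom, $h/\sqrt T\to0$, and $h\ge T^{-1/2+\delta}$ for some $\delta>0$ and all large $T$.

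**Remark 2.1.** The conditions on the density and the kernel are weaker than those of GKLT. The upper restriction on $h$ is much weaker than theirs or that of Wang and Phillips (2012). On the other hand, we need more moments than those first-order results, and our lower restriction on $h$ is slightly stronger than $Th^2\to\infty$.

Let $B$ be a standard Brownian motion with local time $\ell_t(y)$. Put

$$\mathcal L_j=\int\ell_1(y)^j\,dy,\qquad U_\eta=\frac1{2\pi}\int e^{-\eta z^2/2}\Big(\Big|\int_0^1e^{\mathrm izB_t}\,dB_t\Big|^2-1\Big)dz\quad(\eta>0).$$

Let $J_2=\int K^2$ and $J_3=(K*K*K)(0)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and set

$$\varepsilon=\frac{h}{\sigma\sqrt T}.$$

**Theorem 2.1.** *The limit $\mathfrak m=\lim_{\eta\downarrow0}E[U_\eta\mathcal L_2^{-1/2}]$ exists and is finite. Under Assumption 2.1 and $H_0$,*

$$\sup_x\big|P(L_T(h)\le x)-\Phi(x)+\sqrt\varepsilon\,q(x)\phi(x)\big|=o(\sqrt\varepsilon), \tag{2.2}$$

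*where*

$$q(x)=\mu+\frac\kappa6(x^2-1),\qquad \mu=\frac{\mathfrak m}{\sqrt{2J_2}},\qquad \kappa=\frac{2^{3/2}J_3}{J_2^{3/2}}\,E\Big[\frac{\mathcal L_3}{\mathcal L_2^{3/2}}\Big].$$

Since $\kappa>0$, the polynomial $q$ is not zero. This gives the exact rate.

**Corollary 2.1.** *Under Assumption 2.1 and $H_0$,*

$$\frac{T^{1/4}}{h^{1/2}}\sup_x|P(L_T(h)\le x)-\Phi(x)|\longrightarrow\sigma^{-1/2}\sup_x|q(x)\phi(x)|\in(0,\infty).$$

**Proof of Theorem 2.1.** By smoothing the denominator of (2.1), Lemma A.4 constructs a variable $L^\circ$ such that, for some $c>0$,

$$E|L^\circ|\le C,\qquad P(|L_T(h)-L^\circ|>\varepsilon^{1/2+c})=O(\varepsilon).$$

It therefore suffices to prove (2.2) for $L^\circ$.

Lemma A.7 gives real numbers $\mu_T(\eta)$ and $\kappa_T(\eta)$ such that, for all real $\theta$ and $\varepsilon\le\eta\le1$,

$$\Big|Ee^{\mathrm i\theta L^\circ}-e^{-\theta^2/2}\Big\{1+\sqrt\varepsilon\Big(\mathrm i\theta\mu_T(\eta)+\frac{(\mathrm i\theta)^3}{6}\kappa_T(\eta)\Big)\Big\}\Big|\le C\sqrt\varepsilon(1+|\theta|)^C(\eta^c+\eta^{-C}\varepsilon^c). \tag{2.3}$$

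By the same lemma, for fixed $\eta$ we have $\mu_T(\eta)\to\mu(\eta)=(2J_2)^{-1/2}E[U_\eta\mathcal L_2^{-1/2}]$ and $\kappa_T(\eta)\to\kappa(\eta)$, where $\kappa(\eta)\to\kappa$ as $\eta\downarrow0$.

Take $\eta_T=\varepsilon^a$, with $a>0$ so small that the last factor in (2.3) is bounded by a positive power of $\varepsilon$. Compare (2.3) for $\eta_T$ and for a fixed $\eta$, at $\theta=1$ and $\theta=2$. This gives

$$\limsup_{T\to\infty}\big\{|\mu_T(\eta_T)-\mu(\eta)|+|\kappa_T(\eta_T)-\kappa(\eta)|\big\}\le C\eta^c.$$

Hence $\mu(\eta)$ is Cauchy as $\eta\downarrow0$, so $\mathfrak m$ exists. Moreover, $\mu_T(\eta_T)\to\mu$ and $\kappa_T(\eta_T)\to\kappa$.

Let $q_T$ be $q$ with these two coefficients, and let $\Delta(\theta)$ be the left side of (2.3) at $\eta_T$. Esseen's smoothing inequality, with $A=\varepsilon^{-1/2}\log(1/\varepsilon)$, gives

$$\sup_x|P(L^\circ\le x)-\Phi(x)+\sqrt\varepsilon q_T(x)\phi(x)|\le C\int_{|\theta|\le A}\frac{\Delta(\theta)}{|\theta|}\,d\theta+\frac CA.$$

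The range $|\theta|\le\varepsilon$ contributes $O(\varepsilon)$, since $\Delta(\theta)\le C|\theta|$. By (2.3), the range $\varepsilon\le|\theta|\le\varepsilon^{-c_0}$ contributes $o(\sqrt\varepsilon)$ if $c_0>0$ is small enough. On the remaining range $\Delta(\theta)\le C\varepsilon$ by Lemma A.8. This proves (2.2). □

GKLT state their theorem for the statistic $\widehat L_T(h)$ obtained from (2.1) by replacing $u_t$ with $\widehat u_t=X_t-\widehat g(X_{t-1})$, where

$$\widehat g(x)=\frac{\sum_{s=1}^TK((X_{s-1}-x)/h)X_s}{\sum_{s=1}^TK((X_{s-1}-x)/h)}.$$

The two statistics are not asymptotically equivalent. The following is proved at the end of the Appendix.

**Proposition 2.1.** *Under Assumption 2.1 and $H_0$, if $h=o(T^{-1/6})$, then $P(\widehat L_T(h)<0)\to1$.*

## 3. Bootstrap simulation and second-order theory

The expansion (2.2) involves the law of $u_1$ only through $\sigma$. A Gaussian random walk with the right variance therefore reproduces it.

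*Simulation scheme.*

- Compute $\widehat\sigma^2=T^{-1}\sum_{t=1}^T(X_t-X_{t-1})^2$.
- Generate $X_0^*=0$ and $X_t^*=X_{t-1}^*+\widehat\sigma e_t^*$, with independent $N(0,1)$ variables $e_t^*$.
- Compute (2.1) from $\{X_t^*\}$. Let $l_\alpha^*$ be the $1-\alpha$ quantile of its conditional distribution given the data.

Unlike the scheme of GKLT, this one regenerates the regressors. The reason is that the term $\mu$ arises in our proof from the effect of an error on later regressors.

**Theorem 3.1.** *Let $0<\alpha<1$ and $\Phi(z_\alpha)=1-\alpha$. Under Assumption 2.1 and $H_0$,*

$$P(L_T(h)>z_\alpha)=\alpha+\sqrt\varepsilon\,q(z_\alpha)\phi(z_\alpha)+o(\sqrt\varepsilon),\qquad P(L_T(h)>l_\alpha^*)=\alpha+o(\sqrt\varepsilon).$$

**Proof.** The first assertion follows from (2.2). Let $l_T(h')$ be the $1-\alpha$ quantile of $L_T(h')$ for standard normal errors, so that $l_\alpha^*=l_T(h/\widehat\sigma)$. For every nonrandom sequence $s_T\to\sigma$, inversion of (2.2) gives

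$$l_T(h/s_T)=z_\alpha+\sqrt\varepsilon\,q(z_\alpha)+o(\sqrt\varepsilon).$$

As the sequence is arbitrary, this holds uniformly over $|s_T-\sigma|\le T^{-1/4}$. Also $P(|\widehat\sigma-\sigma|>T^{-1/4})=O(T^{-1})=o(\sqrt\varepsilon)$. Outside that event, $l_\alpha^*$ lies between two nonrandom numbers of the form $z_\alpha+\sqrt\varepsilon q(z_\alpha)+o(\sqrt\varepsilon)$. Apply (2.2) at each of them. □

## 4. Examples

Both examples use $K=\frac12I_{[-1,1]}$, the kernel in the numerical work of GKLT.

**Example 4.1.** Here $J_2=1/2$ and $J_3=3/8$, so

$$q(x)=\mathfrak m+\tfrac12E[\mathcal L_3\mathcal L_2^{-3/2}](x^2-1).$$

For $h=T^{-\gamma}$ with $|\gamma|<1/2$, the error of the normal approximation has exact order $T^{-1/4-\gamma/2}$. This is $T^{-1/4}$ for a fixed bandwidth and $T^{-2/5}$ for $h=T^{-3/10}$.

**Example 4.2.** Take normal errors and $h=T^{-3/10}/\log T$. Both our assumptions and those of GKLT hold. Then $L_T(h)$ is asymptotically standard normal, whereas $\widehat L_T(h)$ is not, by Proposition 2.1.

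## 5. Conclusion and open problems

Under Assumption 2.1 we have found the leading error in the normal approximation to the null law of $L_T(h)$, and a simulation scheme that removes it. We have not determined how many moments are needed, nor evaluated $\mathfrak m$. Expansions under local alternatives, which bandwidth selection would require, and expansions with estimated null parameters are not treated here.

## APPENDIX

Throughout, $H_0$ and Assumption 2.1 hold and $T$ is large. By rescaling, take $\sigma=1$. Replace $K$ by $K/\sqrt{J_2}$, which leaves the statistics unchanged. Then

$$\int K^2=1,\qquad a_1:=\int K=J_2^{-1/2},\qquad a_3:=(K*K*K)(0)=J_3J_2^{-3/2}.$$

We may assume $\delta\le1/2$, and we have $T^{-1}\le\varepsilon^{1+\delta}$. With $\nu=\delta/10$ and $b=\varepsilon^{1/2+\delta/4}$,

$$\varepsilon\le b,\qquad T^{-1/2}\le\varepsilon^{\delta/4}b,\qquad b^{1-2\nu}+T^{\nu-1/2}\log^2T\le C\varepsilon^{1/2+\nu}. \tag{A.1}$$

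We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for Lebesgue norms of functions. Moment bounds are asserted for every even integer $p$. The positive constants $C$ and $c$ may depend on $p$, $\delta$, $K$ and the law of $u_1$.

For martingale differences $d_t$ we use the inequalities of Burkholder and Rosenthal [Hall and Heyde (1980), Chapter 2]:

$$\Big\|\sum d_t\Big\|_p\asymp\Big\|\Big(\sum d_t^2\Big)^{1/2}\Big\|_p,\qquad E\Big|\sum d_t\Big|^p\le CE\Big(\sum E_{t-1}d_t^2\Big)^{p/2}+C\sum E|d_t|^p.$$

Continue the walk beyond time $T$, and put

$$w_t=u_t/\sqrt T,\qquad W_t=X_t/\sqrt T,\qquad x_t=W_{t-1},\qquad W^*=\max_{t\le T}|W_t|.$$

Let $E_t$ denote expectation given $\mathcal F_t=\sigma(u_1,\dots,u_t)$, with $E_t=E$ for $t\le0$. Let $f_j$ be the density of $W_j$, let $P^jg(y)=Eg(y+W_j)$, and let $\phi_v$ be the $N(0,v)$ density.

For large $j$, the density of $X_j/\sqrt j$ differs from $\phi(y)$ by at most $Cj^{-1/2}(1+|y|^3)^{-1}$ [Bhattacharya and Ranga Rao (1976), Theorem 19.2]. Since $u_1$ has a bounded density, it follows that for all $j\ge1$,

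$$|f_j|_\infty\le C(T/j)^{1/2},\qquad |f_j-\phi_{j/T}|_\infty\le C\sqrt T/j,\qquad |f_j-\phi_{j/T}|_1\le Cj^{-1/2}. \tag{A.2}$$

For random sequences indexed by $1\le t\le T$, define

$$\langle\xi\rangle_p=\max_I\Big(\frac{|I|}T\Big)^{-1/2-\nu}\Big\|\frac1T\sum_{t\in I}\xi_t\Big\|_p,\qquad [\chi]_p=\max_t\|\chi_t\|_p+\max_{s<t}\frac{\|\chi_t-\chi_s\|_p}{((t-s)/T)^{(1-\nu)/2}},$$

where $I$ runs over intervals of integers.

If $t$ lies in an interval $I$ with last point $t_I$, put

$$\beta_t=\frac{W_{t_I}-W_{t-1}}{t_I-t+1},\qquad \bar w_t=w_t-\beta_t.$$

By exchangeability, $\beta_t=E[w_t\mid\mathcal F_{t-1},W_{t_I}]$. Also,

$$\|\beta_t\|_p\le C\{T(t_I-t+1)\}^{-1/2},\qquad \sum_{t\in I}\|\bar w_t^2-w_t^2\|_p\le C|I|^{1/2}/T. \tag{A.3}$$

**Lemma A.1.** (i) *Let $\xi$ be adapted, with $\|\xi_t\|_p\le A_0$ and $\|E_{t-1-j}\xi_t\|_p\le A_1(j/T)^{\nu-1/2}$ for $2\le j\le T$. Then $\langle\xi\rangle_p\le C(A_1+A_0T^{\nu-1/2})$.*

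(ii) *For arbitrary sequences, $\langle\chi\xi\rangle_p\le C[\chi]_{2p}\langle\xi\rangle_{2p}$.*

(iii) *If $H$ is predictable, then $\|\sum_{t\in I}\beta_tH_t\|_p\le C(|I|/T)^\nu\langle H\rangle_p$.*

**Proof.** Let $n=|I|$ and $\tau=n/T$.

(i) We may assume $n\ge2$. Choose $m$ with $2^m\le n<2^{m+1}$, put $\xi_t^k=E_{t-1-2^k}\xi_t$, and write

$$\xi=(\xi-\xi^1)+\sum_{k=1}^{m-1}(\xi^k-\xi^{k+1})+\xi^m.$$

The sum over $I$ of the first part splits into three martingales and has norm at most $CA_0\sqrt n$. The sum of $\xi^k-\xi^{k+1}$ splits, by residues modulo $2^k$, into $2^k$ martingales. Its norm is at most $CA_1(n2^k)^{1/2}(2^k/T)^{\nu-1/2}$. These bounds add to at most $CA_1n\tau^{\nu-1/2}$, which also bounds the sum of $\xi^m$.

(ii) Bisect $I$ repeatedly. At stage $k$, replace $\chi_t$ by its value at the first point of the piece containing $t$. At stage zero the normalized sum has norm at most $[\chi]_{2p}\langle\xi\rangle_{2p}\tau^{1/2+\nu}$. Consecutive stages differ by at most $C[\chi]_{2p}\langle\xi\rangle_{2p}2^k(2^{-k}\tau)^{1+\nu/2}$, which is summable in $k$.

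(iii) The sum equals the martingale $\sum_{s\in I}w_s\sum_{t\in I,t\le s}H_t/(t_I-t+1)$. With $j=t_I-s+1$, the inner sum is

$$\sum_{i\ge j}\frac1{i(i+1)}\sum_{t\in I,\ t_I-i<t\le s}H_t.$$

Its norm is at most $C(j/T)^{\nu-1/2}\langle H\rangle_p$. Apply Burkholder's inequality. □

**Lemma A.2.** *Let $g$ be bounded and integrable, let $A\subset\{1,\dots,n\}$ be nonrandom, and put $S(y)=\sum_{s\in A}v_sg(y-x_s)$. Here either $l=1$ and $v_s$ is $1$ or $u_s^2$, or $l=2$ and $v_s$ is $u_s$ or $u_s^2-1$. With $B_g=(nT)^{1/(2l)}|g|_l+|g|_\infty$,*

$$\sup_y\{\|S(y)\|_p+\|S(W_n+y)\|_p\}\le CB_g,\qquad \int E|S(y)|^p\,dy\le C|A|\,|g|_l^lB_g^{p-l}.$$

**Proof.** Normalize so that $B_g=1$, and let $\Sigma(y)=\sum_{s\in A}|g(y-x_s)|^l$. Each term is at most one. By (A.2), given $\mathcal F_{s-1}$, the terms after the $s$th have total expectation at most $C(nT)^{1/2}|g|_l^l\le C$. Expanding powers gives $E\Sigma^k\le C_kE\Sigma\le C_k'$. Rosenthal's inequality, applied after centering $v_s$, then gives $E|S(y)|^p\le CE\Sigma(y)$. This proves the bound at fixed $y$ and the integral bound.

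For $S(W_n+y)$, consider the terms with $2^i\le n-s<2^{i+1}$. They form an $\mathcal F_{n-2^i}$-measurable function. Given this $\sigma$-field, $W_n$ has density at most $C(T/2^i)^{1/2}$. By the integral bound, these terms have $p$th moment at most $C(2^i/n)^{1/2}$. Sum the norms over $i$ and add the term $s=n$. □

For $K_1,K_2\in\{K,K*K\}$, put $k_i(y)=\varepsilon^{-1/2}K_i(y/\varepsilon)$ and

$$Z_t^i(y)=\sum_{s\le t}w_sk_i(y-x_s),\qquad Y_t^i=Z_{t-1}^i(x_t),$$

$$R_t=\sum_{s<t}w_s^2(k_1k_2)(x_t-x_s),\qquad N_t=Y_t^1Y_t^2-R_t.$$

We write $k,Z,Y$ for the kernel $K$, and $Y'$ for the kernel $K*K$. Define also

$$\zeta_t=\sum_{s<t}w_s\phi_\eta(x_t-x_s),\qquad \zeta_t'=\sum_{s<t}w_s\phi_\eta(x_t-x_s)Y_s'.$$

The next lemma shows that time averages of $Y$ and $N$ have order $\sqrt\varepsilon$, and identifies their leading parts.

**Lemma A.3.** (i) *We have $\|Y_t^1\|_p+\|R_t\|_p\le C$ and $\langle Y^1\rangle_p+\langle N\rangle_p\le C\sqrt\varepsilon$.*

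(ii) *Let $K_1=K_2=K$ and $\varepsilon\le\eta\le1$. There is a nonrandom $d=d(T,\eta)$ with $|d|\le C$ such that, for every sequence $\chi$, both*

$$\frac1T\sum_t\chi_t\{Y_t-\sqrt\varepsilon(a_1\zeta_t+d)\}\qquad\text{and}\qquad\frac1T\sum_t\chi_t\{N_t-2\sqrt\varepsilon\zeta_t'\}$$

*have $L^2$ norm at most $C[\chi]_4\sqrt\varepsilon(\eta^{1/9}+\eta^{-C}\varepsilon^\nu)$.*

**Proof.** (i) The first bound follows from Lemma A.2, since $T\varepsilon\ge1$. Let $\xi$ be $Y^1$ or $N$. Then $\xi_{t+1}=F_t(W_t)$, where $F_t(y)=\sum_{s\le t}w_sG_s(y)$ and, respectively,

$$G_s(y)=k_1(y-x_s)\qquad\text{or}\qquad G_s(y)=k_1(y-x_s)Z_{s-1}^2(y)+k_2(y-x_s)Z_{s-1}^1(y).$$

For times up to $2T$, Lemma A.2 gives

$$\|G_s(x_s+y)\|_p\le C\varepsilon^{-1/2}I(|y|\le C\varepsilon),\qquad \int E|F_t(y)|^p\,dy\le C.$$

Exchangeability gives $E[w_1g(W_i)]=i^{-1}E[W_ig(W_i)]$. Hence, for $0\le a<t$,

$$E_aF_t(W_t)=P^{t-a}F_a(W_a)+\sum_{i=1}^{t-a}\frac1i\int y\,E_a[G_{t-i+1}(x_{t-i+1}+y)]f_i(y)\,dy. \tag{A.4}$$

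By (A.2), the weights in the sum satisfy

$$\alpha_i:=\frac1i\int_{|y|\le C\varepsilon}|y|f_i(y)\,dy\le\frac Ci\min\{(i/T)^{1/2},\varepsilon^2(T/i)^{1/2}\},\qquad\sum_i\alpha_i\le C\varepsilon. \tag{A.5}$$

So the sum in (A.4) has norm at most $C\sqrt\varepsilon$.

For the first term, take $p\ge6$ and put $Q(z)=\sum_{s\le a}w_s^2G_s(z)^2$. Burkholder's inequality gives $\int EQ(z)^{p/2}dz\le C$. By Cauchy–Schwarz on the support of $G_s$, the martingale $P^iF_a(y)$ has quadratic variation at most $C\varepsilon\int Q(z)f_i(z-y)^2dz$. Burkholder's inequality and the convolution inequality now give

$$E|P^iF_a|_p^p\le C\varepsilon^{p/2}|f_i|_2^p\le C\varepsilon^{p/2}(T/i)^{p/4}.$$

By Hölder's inequality, $|P^jF_a|_\infty\le|f_{j-i}|_\infty^{1/p}|P^iF_a|_p$. Take $i=\lfloor j/2\rfloor$, and note that $F_0=0$. We obtain

$$\|E_{t-j}F_t(W_t)\|_p\le C\sqrt\varepsilon(j/T)^{-1/3},\qquad 2\le j\le T. \tag{A.6}$$

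Lemma A.1(i) and (A.1) finish part (i). The same proof, with a translated kernel, gives (A.6) for $Z_t(W_t+y)$, uniformly in $|y|\le C\varepsilon$.

(ii) Let $j=\lfloor\eta T\rfloor$ and $\tilde\xi_t=E_{t-1-j}\xi_t$. The conditional expectations of $\xi-\tilde\xi$ vanish at lags $j$ and beyond. Thus (A.6) and Lemma A.1(i) give

$$\langle\xi-\tilde\xi\rangle_p\le C\sqrt\varepsilon(\eta^{1/6-\nu}+\varepsilon^\nu).$$

By Lemma A.1(ii), we may replace $\xi_t$ by $\tilde\xi_t$. Since $\|\tilde\xi_t\|_p\le C\sqrt\varepsilon\eta^{-1/3}$, a shift of the summation index lets us replace $\tilde\xi_t$ by $\tilde\xi_{t+j}$, at cost $C[\chi]_4\sqrt\varepsilon\eta^{(1-\nu)/2-1/3}$.

Now apply (A.4) to $\tilde\xi_{t+j}=E_{t-1}\xi_{t+j}$. For $Y$, the sum in (A.4) is a constant independent of $t$, which we call $\sqrt\varepsilon d$. For $N$, use the translated form of (A.6) when $i\le j/2$, and (A.5) when $i>j/2$. That sum then has norm at most $C\varepsilon\eta^{-1/3}+C\varepsilon^{3/2}\eta^{-1/2}$.

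The remaining term is $\int F_{t-1}(y)f_j(y-x_t)\,dy$. By (A.2) and Hölder's inequality, replacing $f_j$ by $\phi_\eta$ costs $CT^{-1/2}\eta^{-C}$. Further, the martingale

$$\sum_{s<t}w_s\int G_s(y)(e^{-\mathrm izy}-e^{-\mathrm izx_s})\,dy$$

has norm at most $C|z|\varepsilon^{3/2}$. By Fourier inversion of $\phi_\eta$, the term may therefore be replaced by $\sum_{s<t}w_s\phi_\eta(x_t-x_s)\int G_s$, at cost $C\varepsilon^{3/2}/\eta$. Finally, $\int G_s$ equals $a_1\sqrt\varepsilon$ for $Y$ and $2\sqrt\varepsilon Y_s'$ for $N$. □

For $b\le r\le1$, define

$$\Lambda_t^r=\frac1T\sum_{s<t}\phi_{r^2}(x_t-x_s)+\frac{\phi_{r^2}(0)}{2T},\qquad V_t^r=\frac1T\sum_{s\le t}\Lambda_s^r=\frac1{2T^2}\sum_{s,s'\le t}\phi_{r^2}(x_s-x_{s'}).$$

We omit the superscript when $r=b$, and put

$$V=V_T,\qquad M_t=\sum_{s\le t}w_sY_s,\qquad L^\circ=M_T/\sqrt V.$$

Lemmas A.2 and A.3 give $\|\Lambda_t^r\|_p\le C$ and $[M]_p\le C$. With $\rho_t(z)=T^{-1}\sum_{s\le t}e^{\mathrm izx_s}$,

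$$V_T^r=\frac1{4\pi}\int e^{-r^2z^2/2}|\rho_T(z)|^2dz\ge\frac c{1+W^*}, \tag{A.7}$$

because $|\rho_T(z)|\ge\cos1$ for $|z|\le1/(1+W^*)$. Thus all positive and negative moments of $V$ are bounded.

**Lemma A.4.** *With $\gamma=\int K_1K_2$,*

$$\langle R-\gamma\Lambda^r\rangle_p+\langle\Lambda-\Lambda^r\rangle_p\le Cr^{1-2\nu},\qquad \langle u^2Y^1Y^2-\gamma\Lambda-N\rangle_p\le C\varepsilon^{1/2+\nu}. \tag{A.8}$$

*Moreover, $E|L^\circ|\le C$ and $P(|L_T(h)-L^\circ|>\varepsilon^{(1+\nu)/2})=O(\varepsilon)$.*

**Proof.** Put $g=k_1k_2$, $g_0=g-\gamma\phi_{r^2}$, $a=t-j$ and $\tau=j/T$. In $E_a(R_{t+1}-\gamma\Lambda_{t+1}^r)$, the terms $s\le a$ contribute

$$\sum_{s\le a}(w_s^2-T^{-1})P^jg(W_a-x_s)+\frac1T\sum_{s\le a}P^jg_0(W_a-x_s).$$

We have $\int g_0=0$, $|g_0|_1\le C$ and $\int|yg_0(y)|dy\le Cr$. By (A.2),

$$|P^jg_0|_1\le C\min(1,r\tau^{-1/2}),\qquad |P^jg|_2+|P^jg|_\infty+|P^jg_0|_\infty\le C\tau^{-1/2}.$$

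Lemma A.2 bounds the contribution by $C\min(1,r\tau^{-1/2})\le Cr^{1-2\nu}\tau^{\nu-1/2}$.

A term $s>a$ contributes the constant $E[w_1^2g(W_i)]-\gamma T^{-1}E\phi_{r^2}(W_i)$, where $i=t-s+1$. For $i=1$ this is $O(\varepsilon+1/(Tr))=O(r)$. The diagonal term of $\Lambda^r$ is also $O(r)$. For $i\ge2$, condition on $w_1$ and use

$$|f_{i-1}(y)-\phi_{(i-1)/T}(0)|\le C(|y|+T^{-1/2})T/i.$$

The constant is then at most $C\min\{(iT)^{-1/2},r/i\}$ in modulus. These bounds sum to at most $Cr^{1-2\nu}$.

Lemma A.1(i) gives the bound for $R-\gamma\Lambda^r$, and hence for $\Lambda-\Lambda^r$. The last bound in (A.8) follows from (A.1), because $(u_t^2-1)Y_t^1Y_t^2$ is a martingale difference.

For $K_1=K_2=K$ we have $L_T(h)=M_T/(\sum_tw_t^2R_t)^{1/2}$, and in the same way $\|\sum_tw_t^2R_t-V\|_p\le C\varepsilon^{1/2+\nu}$. The remaining assertions follow from (A.7) and Markov's inequality with $p$ large. □

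The next lemma is a discrete integration by parts. It accounts for the dependence of $V$ on each error. Define

$$\Gamma_t^r=\frac1{T^2}\sum_{s\le t<s'\le T}\phi_{r^2}'(x_{s'}-x_s),\qquad \Gamma=\Gamma^b,$$

$$\psi_t(v)=v^{-1/2}\exp\{\mathrm i\theta v^{-1/2}M_{t-1}-\tfrac12\theta^2(1-V_{t-1}/v)\}.$$

**Lemma A.5.** *We have $[\Gamma]_p\le C$ and $[\Gamma-\Gamma^r]_p\le Cr^c$. For predictable $H$,*

$$\Big|\sum_tE[\psi_t(V)w_tH_t]-\frac1T\sum_tE[\psi_t'(V)\Gamma_tH_t]\Big|\le C(1+|\theta|)^C\varepsilon^\nu\Big(\langle H\rangle_4+\sqrt\varepsilon\max_t\|H_t\|_4\Big). \tag{A.9}$$

**Proof.** Let $\varphi$ be the characteristic function of $w_1$, so that $1-|\varphi(z)|\ge c\min(1,z^2/T)$. Put $\omega(z)=(1+z^2)^{-1}+T^{-1}$. The right side of the identity

$$(1-\varphi)T(\rho_t-\rho_s)=\sum_{s<j\le t}(e^{\mathrm izW_j}-\varphi e^{\mathrm izW_{j-1}})-(e^{\mathrm izW_t}-e^{\mathrm izW_s})$$

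has norm at most $C(t-s)^{1/2}\min(1,|z|/\sqrt T)$. Together with the trivial bound for $|z|\le1$, this gives $\|\rho_t-\rho_s\|_p^2\le C\omega(z)(t-s)/T$. Hence $D_t=\bar\rho_t(\rho_T-\rho_t)$ satisfies

$$\|D_t(z)\|_p\le C\omega(z),\qquad \|D_t(z)-D_s(z)\|_p\le C\omega(z)((t-s)/T)^{1/2}. \tag{A.10}$$

Also, $D_t$ is the product of the independent factors $T^{-1}\sum_{s\le t}e^{\mathrm iz(x_t-x_s)}$ and $T^{-1}\sum_{s>t}e^{\mathrm iz(x_s-x_t)}$. Since $T^{-1}\sum_{j=0}^T|\varphi(z)|^j\le C\omega(z)$, expansion of each factor gives

$$|ED_t(z)\overline{D_t(z')}|\le C\omega(z-z')^2\{\omega(z)^2+\omega(z')^2\}. \tag{A.11}$$

Now $\Gamma_t^r=(2\pi)^{-1}\int\mathrm ize^{-r^2z^2/2}D_t(z)\,dz$. For $r\le r'\le2r$, we can therefore write $\Delta_t:=\Gamma_t^r-\Gamma_t^{r'}=\int m(z)D_t(z)\,dz$, with $|m(z)|\le Cr^2|z|^3e^{-r^2z^2/2}$. As $r\ge T^{-1/2}$,

$$\int|m|\omega\le C,\qquad\int|m|\omega^2\le Cr^2\log(2/r),\qquad\sup_z\int|m(z')|\omega(z-z')^2dz'\le C/r.$$

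By (A.10), $\|\Delta_t\|_p\le C$ and $\|\Delta_t-\Delta_s\|_p\le C((t-s)/T)^{1/2}$ for every $p$. By (A.11), $\|\Delta_t\|_2^2\le Cr\log(2/r)$. Interpolation gives $[\Delta]_p\le Cr^c$. Since $[\Gamma^1]_p\le C$ by (A.10), summation over dyadic scales proves the first two claims.

Let $V^{(t)}$ be $V$ computed with $w_t$ set to zero. Both $V$ and $V^{(t)}$ are at least $\max\{V_{t-1},c/(1+W^*)\}$, and

$$V-V^{(t)}=\frac1{2\pi}\int e^{-b^2z^2/2}D_t(z)(1-e^{-\mathrm izw_t})\,dz,\qquad\|V-V^{(t)}\|_p\le CT^{-1/2}\log T.$$

By independence, $E[\psi_t(V^{(t)})w_tH_t]=0$. Taylor's formula shows that the difference in (A.9) equals

$$\frac1{2\pi}\int e^{-b^2z^2/2}E\Big[\frac1T\sum_t\psi_t'(V)D_t(z)e_t(z)H_t\Big]dz,\qquad e_t(z)=Tw_t(1-e^{-\mathrm izw_t})-\mathrm iz,$$

up to an error of at most $C(1+|\theta|)^CT^{-1/2}\log^2T\,\max_t\|H_t\|_4$.

We have $|Ee_t|\le Cz^2T^{-1/2}$ and $\|e_t\|_4\le C|z|$. Centering $e_t$ therefore gives

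$$\langle eH\rangle_4\le Cz^2T^{-1/2}\langle H\rangle_4+C|z|T^{\nu-1/2}\max_t\|H_t\|_4.$$

Also $[\psi'(V)D(z)]_4\le C(1+|\theta|)^C\omega(z)$. Apply Lemma A.1(ii). The integrals of $z^2\omega$ and $|z|\omega$ against $e^{-b^2z^2/2}$ are $O(1/b)$ and $O(\log T)$, respectively. So (A.1) gives (A.9). □

Put

$$\lambda=\theta/\sqrt V,\qquad\Psi_t=\exp\{\mathrm i\lambda M_t-\tfrac12\lambda^2(V-V_t)\},\qquad\Theta=(1+|\theta|)(1+|z|)/\eta,$$

where $z$ is a real parameter. Divide $\{1,\dots,T\}$ into consecutive intervals of length $\lceil T\varepsilon^{1/4}\rceil$, the last possibly shorter. Let $\mathcal S$ be generated by the values of $W$ at their last points. Call a family of random variables $G$ *coarse* if, for every $p$ and uniformly in its parameters,

$$\|G\|_p\le C\Theta^C,\qquad\|G-E[G\mid\mathcal S]\|_p\le C\Theta^C\varepsilon^c.$$

Sums and products of coarse variables are coarse, as are Lipschitz functions of them.

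**Lemma A.6.** *The variables $x_t$, $V_t$, $V^{-1/2}$, $\Gamma_t$ and $\zeta_t$ are coarse. Let $G$ be coarse, let $g(y)$ be $\cos zy$ or $\sin zy$, and let $\gamma=\int KK_1$. Then, uniformly in $t$,*

$$E[G\Psi_t]=e^{-\theta^2/2}EG+O(\Theta^C\varepsilon^c), \tag{A.12}$$

$$E\Big[G\Psi_t\sum_{s\le t}w_sg(x_s)Y_s^1\Big]=\mathrm i\gamma e^{-\theta^2/2}E\Big[\frac{G\lambda}T\sum_{s\le t}g(x_s)\Lambda_s\Big]+O(\Theta^C\varepsilon^c). \tag{A.13}$$

**Proof.** The uniform distance between the path and its $\mathcal S$-measurable step approximation has $L^p$ norm at most $C\varepsilon^{1/12}$. The variables $\Gamma_t^r$ and $T^{-1}\sum_{s\le t}g(x_s)^j\Lambda_s^r$, $j=0,1,2$, are Lipschitz functions of the path with constant $C\Theta r^{-3}$. Take $r=\varepsilon^{1/48}$. Lemmas A.1(ii), A.4 and A.5 then show that their versions with $r=b$ are coarse.

So is $V^{-1/2}$, because $V$ and, by Jensen's inequality, $E[V\mid\mathcal S]$ have bounded negative moments. For $\zeta_t$, use Fourier inversion of $\phi_\eta$. By Burkholder's inequality, $\sum_{s<t}w_se^{-\mathrm iyx_s}$ is within $C(1+|y|)\varepsilon^{1/8}$ of its left Riemann sum over completed intervals, which is $\mathcal S$-measurable.

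For $0\le a\le1$, define the nonnegative coarse variable

$$Q(a)=\frac1T\sum_{s\le t}\Lambda_s\int\{\lambda K(y)+ag(x_s)K_1(y)\}^2dy.$$

We claim that, for coarse $G'$,

$$E\Big[G'\exp\Big\{\mathrm i\lambda M_t+\mathrm ia\sum_{s\le t}w_sg(x_s)Y_s^1\Big\}\Big]=E[G'e^{-Q(a)/2}]+O(\Theta^C\varepsilon^c). \tag{A.14}$$

We may replace $G'$, $\lambda$ and $Q(a)$ by their conditional expectations $\tilde G$, $\tilde\lambda$ and $\tilde Q$ given $\mathcal S$. Put $H_s=\tilde\lambda Y_s+ag(x_s)Y_s^1$. The variables $d_s=\bar w_sH_s$ are martingale differences for $\mathcal F_s\vee\mathcal S$.

Apply Lemmas A.1 and A.3 to the two parts of $H$ on each of the $O(\varepsilon^{-1/4})$ intervals. This gives $\|\sum_{s\le t}\beta_sH_s\|_p\le C\Theta^C\varepsilon^{1/4}$. From (A.3), (A.8) and the same lemmas, $\|\sum_{s\le t}d_s^2-\tilde Q\|_p\le C\Theta^C\varepsilon^c$. The claim now follows from the inequality

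$$\big|E[e^{\mathrm i\sum d_s}\mid\mathcal S]-e^{-\tilde Q/2}\big|\le CE\Big[\Big|\sum d_s^2-\tilde Q\Big|+\sum|d_s|^3\Bigm|\mathcal S\Big].$$

To verify this inequality, put $q_s=(\tilde Q-\sum_{j\le s}d_j^2)^+$ and telescope $\exp(\mathrm i\sum_{j\le s}d_j-q_s/2)$. Each increment is a martingale difference plus a term bounded by $C|d_s|^3+d_s^2-(q_{s-1}-q_s)$. The nonnegative quantities $d_s^2-(q_{s-1}-q_s)$ add to $(\sum d_s^2-\tilde Q)^+$. Removing $q_t$ from the final value costs at most $q_t/2$.

Take $G'=G\exp\{-\lambda^2(V-V_t)/2\}$. Then (A.14) at $a=0$ is (A.12). The difference of the two expectations in (A.14) is $O(\Theta^C\varepsilon^c)$ on $[0,1]$, and its second derivative in $a$ is $O(\Theta^C)$. Its derivative at zero is therefore $O(\Theta^C\varepsilon^{c/2})$, which gives (A.13). □

**Lemma A.7.** *The bound (2.3) holds with*

$$\mu_T(\eta)=E\Big[V^{-1/2}\sum_tw_t(a_1\zeta_t+d)\Big],\qquad\kappa_T(\eta)=6a_3E\Big[\frac{V^{-3/2}}{T^2}\sum_{s<t}\phi_\eta(x_t-x_s)\Lambda_s\Big].$$

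*For fixed $\eta$, $\mu_T(\eta)\to a_1E[U_\eta(2\mathcal L_2)^{-1/2}]$ and $\kappa_T(\eta)$ has a limit $\kappa(\eta)$. Further, $\kappa(\eta)\to\kappa$ as $\eta\downarrow0$.*

**Proof.** We have $\Psi_0=e^{-\theta^2/2}$, $\Psi_T=e^{\mathrm i\theta L^\circ}$ and $|\Psi_t|\le1$. By Taylor's formula,

$$\Psi_t-\Psi_{t-1}=\Psi_{t-1}\Big\{\mathrm i\lambda w_tY_t-\frac{\lambda^2}{2T}(u_t^2Y_t^2-\Lambda_t)\Big\}$$

up to an error of norm at most $C(1+|\theta|)^CT^{-3/2}$. Sum over $t$ and take expectations. Since $\lambda\Psi_{t-1}=\theta\psi_t(V)$, we can apply (A.9) to the first term. Apply (A.8) and Lemma A.1(ii) to the second, and then Lemma A.3(ii) to both. Within the error allowed in (2.3), $Ee^{\mathrm i\theta L^\circ}-e^{-\theta^2/2}$ equals

$$\frac{\sqrt\varepsilon}T\sum_t\Big\{\mathrm i\theta E[\psi_t'(V)\Gamma_t(a_1\zeta_t+d)]-E[\lambda^2\Psi_{t-1}\zeta_t']\Big\}. \tag{A.15}$$

Here

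$$\psi_t'(V)=-\tfrac12V^{-3/2}\Psi_{t-1}(1+\mathrm i\lambda M_{t-1}+\lambda^2V_{t-1}).$$

Use (A.12), and (A.13) with $g=1$ and $K_1=K$. The contributions of the last two terms in parentheses cancel. Within the allowed error, the first part of (A.15) is thus $\mathrm i\theta\sqrt\varepsilon e^{-\theta^2/2}$ times

$$-\frac1{2T}\sum_tE[V^{-3/2}\Gamma_t(a_1\zeta_t+d)].$$

By (A.9) with $\theta=0$, this equals $\mu_T(\eta)+O(\eta^{-C}\varepsilon^\nu)$.

In the second part, write

$$\phi_\eta(x_t-x_s)=\frac1{2\pi}\int e^{-\eta z^2/2}(\cos zx_t\cos zx_s+\sin zx_t\sin zx_s)\,dz$$

and apply (A.13) with $K_1=K*K$, for which $\gamma=a_3$. The result is $(\mathrm i\theta)^3\sqrt\varepsilon e^{-\theta^2/2}\kappa_T(\eta)/6$, again within the allowed error. This proves (2.3).

Now fix $\eta$. By (A.8) and Lemma A.1(ii), replacing $V,\Lambda$ by $V_T^r,\Lambda^r$ changes the two coefficients by at most $C_\eta r^c$. Also

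$$2\sum_tw_t\zeta_t=\frac1{2\pi}\int e^{-\eta z^2/2}\Big(\Big|\sum_tw_te^{\mathrm izx_t}\Big|^2-\sum_tw_t^2\Big)dz,$$

and $\sum_tw_te^{\mathrm izx_t}$ is within $C(1+|z|)n^{-1/2}$, in $L^p$, of its Riemann sum on $n$ intervals. Apply Donsker's theorem for fixed $r$ and $n$, and then let $n\to\infty$ and $r\downarrow0$. The moment bounds above give uniform integrability. On the Brownian side we use (A.7), the continuity of $\ell$, and the fact that $\sup_y\ell_1(y)$ has all moments.

The term containing $d$ vanishes in the limit, since $d$ is bounded and $E[B_1\mathcal L_2^{-1/2}]=0$ by symmetry. This gives the stated limit of $\mu_T(\eta)$, and

$$\kappa(\eta)=6a_3E\Big[(\mathcal L_2/2)^{-3/2}\iint_{0<s<t<1}\phi_\eta(B_t-B_s)\ell_s(B_s)\,ds\,dt\Big].$$

As $\eta\downarrow0$, the double integral tends to

$$\int_0^1\{\ell_1(B_s)-\ell_s(B_s)\}\ell_s(B_s)\,ds=\int dy\int_0^{\ell_1(y)}(\ell_1(y)-v)v\,dv=\mathcal L_3/6.$$

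Dominated convergence completes the proof. □

**Lemma A.8.** *For each $c_0>0$ there is a constant $C$ such that $|Ee^{\mathrm i\theta L^\circ}|\le C\varepsilon$ whenever $\varepsilon^{-c_0}\le|\theta|\le\varepsilon^{-1/2}\log(1/\varepsilon)$.*

**Proof.** *Step 1: independent bridges.* Let $n=\varepsilon^{-c_1}$, $m=\lceil T\theta^{-2}n^{-1/2}\rceil$ and $\tau=m/T$. For $0<c_1<\delta$,

$$\theta^2\tau\asymp n^{-1/2},\qquad\varepsilon/n\le\tau\le\varepsilon^{2c_0},\qquad m\ge\varepsilon^{-\delta}/n.$$

Put $\varrho=m^{-1}+\varepsilon\tau^{-1/2}$. We can fix $c_1$, depending only on $c_0$ and $\delta$, so that

$$|\theta|^{-1}+n\tau^{1/4}+n(T\varepsilon)^{-1/2}+(\varepsilon/\tau)^{1/2}\tau^\nu+\varrho^{1/3}\le n^{-2}. \tag{A.16}$$

Divide $\{1,\dots,T\}$ into consecutive blocks of length $m$, the last possibly shorter. Select each block with probability $n\tau$, independently of the other blocks and of the data. Let $\mathcal J$ be the union of the selected blocks. Rosenthal's inequality, conditional on the data, gives

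$$\Big\|\frac1T\sum_{t\in\mathcal J}\Lambda_t-n\tau V\Big\|_p\le C\tau\sqrt n. \tag{A.17}$$

More than $2n$ blocks are selected with probability at most $e^{-cn}$. We discard this event in all that follows.

Let $\mathcal H$ be generated by the selection, the increments outside $\mathcal J$, and the sum of the increments in each selected block. Given $\mathcal H$, the selected blocks are independent. For $t\in\mathcal J$, put

$$Y_t^0=\sum_{s\notin\mathcal J}w_sk(x_t-x_s)=Y_t-Y_t^{\mathcal J}+Y_t^+.$$

Here $Y_t^{\mathcal J}$ is the corresponding sum over $s\in\mathcal J$, $s<t$, and $Y_t^+$ is the sum over $s\notin\mathcal J$, $s>t$. Then

$$M_T=M^0+\sum_I\xi_I+Q,\qquad\xi_I=\sum_{t\in I}\bar w_tY_t^0,\qquad Q=\sum_{t\in\mathcal J}(\beta_tY_t^0+w_tY_t^{\mathcal J}),$$

where $M^0$ is $\mathcal H$-measurable and $I$ runs over the selected blocks. Given $\mathcal H$, $\xi_I$ depends only on block $I$. It is a sum of martingale differences for $\mathcal F_t\vee\mathcal H$.

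*Step 2: one block.* Condition on the selection. Lemma A.2 gives $\|Y_t^0\|_p\le C$, so that $\|\xi_I\|_p\le C\sqrt\tau$. Applied to each selected block with the time origin moved, it also gives

$$\|Y_t^{\mathcal J}\|_p\le Cn\{\tau^{1/4}+(T\varepsilon)^{-1/2}\}\le Cn^{-2}.$$

Let $c_t$, $t\in I$, be $\mathcal F_{t_I}$-measurable, and put $g(y)=\sum_{t\in I}c_tk(y-x_t)$. By Cauchy–Schwarz,

$$|g|_2^2+|g|_\infty^2/T\le C\sum_{t\in I}c_t^2n_t,\qquad n_t=\#\{s\in I:|x_s-x_t|\le C\varepsilon\}.$$

Lemma A.2 gives $\|n_t\|_p\le Cm\varrho$. The same lemma, conditional on $\mathcal F_{t_I}$, now yields

$$\Big\|\sum_{t\in I}c_tY_t^+\Big\|_p^2\le Cm\varrho\sum_{t\in I}\|c_t\|_{2p}^2. \tag{A.18}$$

For $c_t=\bar w_t^2Y_t$ the right side is at most $C\varrho\tau^2$. For $c_t=\beta_t$, bound the last $\lfloor m\varrho\rfloor$ terms by (A.3) and the triangle inequality, and the others by (A.18). This gives $\|\sum_{t\in I}\beta_tY_t^+\|_p^2\le C\tau\varrho\log(2/\varrho)$.

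Lemmas A.1, A.3 and A.4, with (A.3), give

$$\Big\|\sum_{t\in I}\beta_tY_t\Big\|_p\le C\sqrt\varepsilon\tau^\nu,\qquad\Big\|\sum_{t\in I}(\bar w_t^2Y_t^2-\Lambda_t/T)\Big\|_p\le C\tau m^{-1/2}+C\sqrt\varepsilon\tau^{1/2+\nu}.$$

Combine these bounds with (A.16) and the inequality $(Y_t^0)^2\ge Y_t^2+2Y_t(Y_t^+-Y_t^{\mathcal J})$. We obtain

$$\|\theta Q\|_p\le C/n,\qquad\sum_{t\in I}\bar w_t^2(Y_t^0)^2\ge\frac1T\sum_{t\in I}\Lambda_t-e_I,\qquad\|e_I\|_p\le C\tau n^{-2}. \tag{A.19}$$

*Step 3: conditional variance.* Let $V^0=(2T^2)^{-1}\sum_{s,t\notin\mathcal J}\phi_{b^2}(x_s-x_t)$. This variable is $\mathcal H$-measurable. It satisfies the lower bound in (A.7), because $|\mathcal J|\le T/2$. Also $V^0\le V$, and $\|V-V^0\|_p\le Cn\tau$ by Lemma A.2.

By (A.17) and (A.19),

$$\sum_IE[\xi_I^2\mid\mathcal H]\ge n\tau(V^0-e),\qquad\|e\|_p\le Cn^{-1/2}.$$

Put $\lambda_0=\theta/\sqrt{V^0}$ and $s_I=1-|E[e^{\mathrm i\lambda_0\xi_I}\mid\mathcal H]|^2$. Symmetrization gives

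$$s_I\ge\lambda_0^2E[\xi_I^2\mid\mathcal H]-C|\lambda_0|^3E[|\xi_I|^3\mid\mathcal H].$$

Hence $\sum_Is_I\ge\theta^2n\tau(1-e')$, with $\|e'\|_p\le Cn^{-1/4}$ for every $p$. By Markov's inequality,

$$P\Big(\sum_Is_I<\sqrt n/2\Big)=O(\varepsilon). \tag{A.20}$$

*Step 4: the remainder.* With $y=(V-V^0)/V^0\ge0$, write

$$\theta L^\circ=\lambda_0\Big(M^0+\sum_I\xi_I\Big)+\Omega,\qquad\Omega=\lambda_0Q+\lambda_0M_T\{(1+y)^{-1/2}-1\}.$$

We have $\|\theta y\|_p\le C/n$. Fix an integer $j\ge1/c_1$. Replace $(1+y)^{-1/2}$, and then the exponential, by their Taylor polynomials of degree $j$. This approximates $e^{\mathrm i\Omega}$ within $Cn^{-j}\le C\varepsilon$ in $L^2$.

Given $\mathcal H$, each of $Q$, $M_T$ and $y$ is a sum of functions of at most two blocks. The approximation is therefore a sum of functions of at most $j'$ blocks, where $j'$ depends only on $j$. Let $\Pi$ be the conditional orthogonal projection onto such sums, and let $U=\prod_Ie^{\mathrm i\lambda_0\xi_I}$. The Hoeffding decomposition of this product gives

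$$E[|\Pi U|^2\mid\mathcal H]=\sum_{|A|\le j'}\prod_{I\in A}s_I\prod_{I\notin A}(1-s_I)\le2^{j'}\prod_I(1-s_I/2).$$

Consequently,

$$|E[Ue^{\mathrm i\Omega}\mid\mathcal H]|\le2^{j'/2}\exp\Big(-\frac14\sum_Is_I\Big)+E[|e^{\mathrm i\Omega}-\Pi e^{\mathrm i\Omega}|^2\mid\mathcal H]^{1/2}.$$

Take expectations and use (A.20). □

**Proof of Proposition 2.1.** Let $A=(k(x_s-x_t))_{s,t\le T}$. Let $D$ be the diagonal matrix of its row sums $D_t$, and write $|v|_D^2=v^\top Dv$. Put $z=D^{-1}Aw$ and $e=x-D^{-1}Ax$, so that $\widehat u/\sqrt T=w-(z-e)$.

Since $A$ is symmetric with nonnegative entries, $v^\top Av\le|v|_D^2$ for all $v$. Expanding the quadratic form gives

$$\frac1T\sum_{s\ne t}\widehat u_s\widehat u_tA_{st}\le2M_T-|z|_D^2+|e|_D^2+2(|z|_D+|e|_D)\,k(0)\Big(\sum_t\frac{w_t^2}{D_t}\Big)^{1/2}. \tag{A.21}$$

Here $M_T=O_P(1)$. Lemma A.2 gives $\|D_t\|_p\le CT\sqrt\varepsilon$. As $|e_t|\le C\varepsilon$ and $\varepsilon=o(T^{-2/3})$,

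$$|e|_D^2=O_P(T^2\varepsilon^{5/2})=o_P(\varepsilon^{-1/2}).$$

Divide the line into cells of length $c\varepsilon$. Because $K$ is bounded below near zero, each occupied cell contributes at most $C\sqrt\varepsilon$ to $\sum_t1/D_t$. There are $O_P(1/\varepsilon)$ such cells. Thus, by Assumption 2.1(i) and (iii),

$$k(0)^2\sum_tw_t^2/D_t=O_P\big(\varepsilon^{-3/2}\max_tw_t^2\big)=o_P(\varepsilon^{-1/2}).$$

It remains to bound $|z|_D$ from below. We have

$$\frac1T\sum_tY_t(Aw)_t=\frac1T\sum_tY_t^2+\frac{k(0)M_T}T+\sum_sw_s\frac1T\sum_{t<s}Y_tA_{st}.$$

The first term is $V+o_P(1)$ by Lemmas A.3 and A.4, and the second is $o_P(1)$. The third is a martingale with $L^2$ norm at most $C\sqrt\varepsilon\,\|\max_t|Y_t|\|_4\le C\sqrt\varepsilon T^{1/8}\to0$. By Cauchy–Schwarz,

$$|z|_D^2\ge\frac{T^2(V+o_P(1))^2}{\sum_tY_t^2D_t}.$$

The denominator is $O_P(T^2\sqrt\varepsilon)$, so (A.7) gives $|z|_D^{-2}=O_P(\sqrt\varepsilon)$. The right side of (A.21) is therefore $-(1+o_P(1))|z|_D^2$, which is negative with probability tending to one. □
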